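\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\def\cM{\mathcal{M}} \def\cT{\mathcal{T}} \def\cH{\mathcal{H}}
\def\cI{\mathcal{I}} \def\cA{\mathcal{A}} \def\cR{\mathcal{R}}
\def\hcT{\widehat{\mathcal{T}}} \def\hcF{\widehat{\mathcal{F}}}
\def\hw{\hat w} \def\bw{\bar w}
\def\by{\bar y} \def\bz{\bar z} \def\bx{\bar x}
\DeclareMathOperator{\Prox}{Prox}

\title{A short convergence proof for the accelerated preconditioned ADMM
via a Fej\'er monotone anchor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sun, Yuan, Zhang, and
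Zhao on the accelerated preconditioned alternating direction method of
multipliers (pADMM) with semidefinite proximal terms. The theorem states that
the method converges, and that its Karush--Kuhn--Tucker (KKT) residual and
primal objective gap are $O(1/k)$ for the momentum parameter $\alpha=2$ and
$o(1/k)$ for $\alpha>2$. Earlier proofs for $\alpha>2$ rest on a Lyapunov
analysis of the fast Krasnosel'ski\u{\i}--Mann iteration. We replace that
analysis with one inequality between two distances, which passes from each
iteration to the next by a single use of nonexpansiveness. It shows that the
method is a Halpern iteration whose anchor never moves away from any solution.
Both rates and the convergence follow from this fact. The argument also
improves a constant in the objective bound and gives explicit bounds for every
$\alpha\ge2$.
\end{abstract}

\section{Introduction}
Consider the convex optimization problem
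\begin{equation}\label{primal}
\min_{y\in\mathbb Y,\ z\in\mathbb Z}
\{f_1(y)+f_2(z)\mid B_1y+B_2z=c\}.
\end{equation}
Here $\mathbb X,\mathbb Y,\mathbb Z$ are finite-dimensional real Euclidean
spaces, $f_1$ and $f_2$ are proper closed convex functions,
$B_1:\mathbb Y\to\mathbb X$ and $B_2:\mathbb Z\to\mathbb X$ are linear, and
$c\in\mathbb X$. We write
$w=(y,z,x)\in\mathbb W:=\mathbb Y\times\mathbb Z\times\mathbb X$. For a
self-adjoint positive semidefinite operator $\cM$, we put
$\langle u,v\rangle_{\cM}:=\langle u,\cM v\rangle$ and
$\|u\|_{\cM}:=\langle u,u\rangle_{\cM}^{1/2}$. The augmented Lagrangian with
penalty parameter $\sigma>0$ is
\[
L_\sigma(y,z;x):=f_1(y)+f_2(z)+\langle x,B_1y+B_2z-c\rangle
+\frac\sigma2\|B_1y+B_2z-c\|^2 .
\]
Sun, Yuan, Zhang, and Zhao \cite{SYZZ} proposed the following method for
\eqref{primal}. As usual, terms that do not involve the variable of
minimization are dropped from each subproblem.

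\begin{algo}[the accelerated pADMM of \cite{SYZZ}]\label{alg}
Fix self-adjoint positive semidefinite operators $\cT_1$ on $\mathbb Y$ and
$\cT_2$ on $\mathbb Z$, parameters $\sigma>0$, $\alpha\ge2$, $\rho\in(0,2]$,
and a point $\hw^0=w^0\in\mathbb W$. For $k=0,1,\ldots$, compute:
\begin{quote}
Step 1. $\bz^k=\arg\min_z\{L_\sigma(y^k,z;x^k)
+\frac12\|z-z^k\|_{\cT_2}^2\}$.\\[3pt]
Step 2. $\bx^k=x^k+\sigma(B_1y^k+B_2\bz^k-c)$.\\[3pt]
Step 3. $\by^k=\arg\min_y\{L_\sigma(y,\bz^k;\bx^k)
+\frac12\|y-y^k\|_{\cT_1}^2\}$.\\[3pt]
Step 4. $\hw^{k+1}=(1-\rho)w^k+\rho\bw^k$, where
$\bw^k=(\by^k,\bz^k,\bx^k)$.\\[3pt]
Step 5. $w^{k+1}=w^k+\frac{\alpha}{2(k+\alpha)}(\hw^{k+1}-w^k)
+\frac{k}{k+\alpha}(\hw^{k+1}-\hw^k)$.
\end{quote}
\end{algo}

Their main result \cite[Theorem 3.7, with Corollary 3.5]{SYZZ} says that
$\{\bw^k\}$ converges to a KKT point, and that the KKT residual and the primal
objective gap satisfy explicit $O(1/k)$ bounds if $\alpha=2$ and are $o(1/k)$
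if $\alpha>2$. The purpose of this paper is to prove this result directly.

We first review the existing proofs. In \cite{SYZZ}, Steps 1--3 are identified
with a step of a degenerate proximal point method (dPPM), extending
\cite{CCMY,YZLS}. The reduction of Bredies et al.\ \cite{BCLN} then produces a
nonexpansive mapping on another space, to which four theorems are applied. For
$\alpha=2$, which is Halpern's iteration \cite{Halpern}, these are Wittmann's
convergence theorem \cite{Wittmann} and Lieder's residual bound \cite{Lieder}.
For $\alpha>2$, they are the convergence theorem and the rate theorem of
Bo\c{t} and Nguyen \cite{BN} for the fast Krasnosel'ski\u{\i}--Mann (KM)
iteration.

Most of the difficulty lies in the last two theorems. Their proof uses a family
of four-term energies $\mathcal E_{\lambda,k}$. It finds an interval of
$\lambda$ for which a quadratic remainder is eventually nonpositive, subtracts
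two members of the family, and recovers the convergence of distances from an
auxiliary difference equation. The simplest proof known to us, and the closest
work to this paper, is due to Bo\c{t}, Chenchene, and Fadili \cite{BCF}. They
treat Halpern and fast KM iterations together, allow more general parameters,
obtain a non-asymptotic bound, and handle degenerate preconditioners by an
Opial lemma for seminorms. Their analysis still rests on a parametrized family
of energies, modelled on a continuous-time system. For a related accelerated
proximal point method with a moving anchor, Yuan and Zhang \cite{YZ} use one
Lyapunov function for the $O(1/k)$ rate and two further auxiliary functions for
the $o(1/k)$ rate and the convergence.

The contributions of this paper are as follows.
\begin{enumerate}
\item We observe that $\|\hw^{k+1}-\hw^k\|_{\cM}\le\|w^k-\hw^k\|_{\cM}$ for all
$k\ge1$ and all $\alpha\ge2$, where $\cM$ is the preconditioner
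(Lemma~\ref{lem:key}). As a result, the distance from the moving anchor to any
solution is itself nonincreasing, and no composite energy has to be designed.
The $O(1/k)$ rate follows by the Cauchy--Schwarz inequality, and the $o(1/k)$
rate by convexity of the squared seminorm.
\item We deduce the main result of \cite{SYZZ} under its original assumptions
(Theorem~\ref{thm:main}), without a reduced space or conjugate functions. The
explicit bounds hold for all $\alpha\ge2$, and the term $3R_0$ in the objective
bound, where $R_0$ is the initial distance to the solution, becomes $R_0$.
\end{enumerate}

Several ingredients are not new. For $\alpha=2$, Lemma~\ref{lem:key} is the
known inequality behind Lieder's bound; see \cite{Lieder,Diakonikolas} and the
inductive argument of He et al.\ \cite{HXDM}. Our anchor is a multiple of the
auxiliary variable from which the fast KM iteration is derived in
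\cite[(2.4)]{BN}, and a rescaled form of the averaging recursion
\eqref{eq:average} appears in \cite[Appendix A.1]{YJCCX}. Proving that the
anchor and the iterate approach each other is also the route taken in
\cite{YZ}. The final passages to the limit are the classical arguments for the
theorems of Opial \cite{Opial} and Wittmann, written out in the seminorm, as is
done for the former in \cite{BCF}. To our knowledge, what is new is that the
inequality persists for $\alpha>2$, and the resulting Fej\'er monotonicity of
the anchor.

Section~\ref{sec:dPPM} analyzes the accelerated dPPM. Section~\ref{sec:pADMM}
applies the results to Algorithm~\ref{alg}, and Section~\ref{sec:conclusion}
concludes.

\section{Analysis of the accelerated degenerate proximal point method}
\label{sec:dPPM}
In this section we work in a real Hilbert space $\cH$. The proof of the main
theorem uses only the following textbook facts about monotone operators; see
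\cite[Chapters 20, 23, and 25]{BC} and \cite[Proposition 12.54]{RW}.
\begin{enumerate}
\item[(F1)] If $\cT$ is maximal monotone, then $\cT^{-1}(0)$ is closed and
convex. If, moreover, $v^j\in\cT u^j$, $u^j\to u$ weakly, and $v^j\to0$
strongly, then $0\in\cT u$.
\item[(F2)] The subdifferential of a proper closed convex function is maximal
monotone. So is the sum of a maximal monotone operator and a bounded monotone
linear operator.
\item[(F3)] A maximal monotone operator that is strongly monotone has a
single-valued, everywhere defined, Lipschitz continuous inverse.
\end{enumerate}

\subsection{The degenerate proximal point mapping}
Let $\cT:\cH\to2^{\cH}$ be maximal monotone with $S:=\cT^{-1}(0)\ne\emptyset$.
Let $\cM$ be an admissible preconditioner in the sense of \cite{BCLN}: it is
linear, bounded, self-adjoint, and positive semidefinite, and
$\hcT:=(\cM+\cT)^{-1}\cM$ is single-valued and everywhere defined. Then $\hcT$
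fixes each point of $S$, and
\begin{equation}\label{eq:inclusion}
\cM(w-\hcT w)\in\cT(\hcT w),\qquad\forall w\in\cH .
\end{equation}
Note that $\langle\cdot,\cdot\rangle_{\cM}$ satisfies the Cauchy--Schwarz
inequality and that $\|\cM u\|\le\|\sqrt{\cM}\|\,\|u\|_{\cM}$.

For $\rho\in(0,2]$, the mapping $\hcF_\rho:=(1-\rho)\cI+\rho\hcT$ is
$\cM$-nonexpansive. Indeed, let $u=w-w'$ and $e=u-(\hcT w-\hcT w')$. By
\eqref{eq:inclusion} and monotonicity, $\langle e,u-e\rangle_{\cM}\ge0$, so
\begin{equation}\label{eq:nonexp}
\|\hcF_\rho w-\hcF_\rho w'\|_{\cM}^2=\|u-\rho e\|_{\cM}^2
\le\|u\|_{\cM}^2-\rho(2-\rho)\|e\|_{\cM}^2\le\|w-w'\|_{\cM}^2 .
\end{equation}
This includes $\hcT=\hcF_1$. Expanding a square also shows that, for all
$u,g\in\cH$,
\begin{equation}\label{eq:halfspace}
\|u-2g\|_{\cM}\le\|u\|_{\cM}
\quad\Longleftrightarrow\quad
\langle g,u-g\rangle_{\cM}\ge0 .
\end{equation}

\subsection{Rates and convergence of the accelerated method}
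Given $\alpha\ge2$, $\rho\in(0,2]$, and $\hw^0=w^0\in\cH$, the accelerated dPPM
of \cite{SYZZ} sets $\bw^k=\hcT w^k$, $\hw^{k+1}=\hcF_\rho w^k$, and
\begin{equation}\label{eq:method}
(k+\alpha)(w^{k+1}-w^k)=\frac\alpha2(\hw^{k+1}-w^k)+k(\hw^{k+1}-\hw^k),
\qquad k\ge0 .
\end{equation}
Define
\[
g^k:=\frac12(w^k-\hw^{k+1})=\frac\rho2(w^k-\bw^k),
\qquad q^k:=w^k-\hw^k,
\]
so that
\begin{equation}\label{eq:steps}
w^{k+1}-w^k=q^{k+1}-2g^k,\qquad \hw^{k+1}-\hw^k=q^k-2g^k .
\end{equation}
Substituting \eqref{eq:steps} into \eqref{eq:method} turns the momentum step
into an average:
\begin{equation}\label{eq:average}
(k+\alpha)q^{k+1}=kq^k+\alpha g^k .
\end{equation}
The following lemma is the key to the whole proof.

\begin{lemma}\label{lem:key}
For all $k\ge0$, we have $k\langle g^k,q^k-g^k\rangle_{\cM}\ge0$.
\end{lemma}

\begin{proof}
The claim is trivial for $k=0$. Suppose that it holds for $k$. By
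\eqref{eq:average}, $q^{k+1}-g^k=\frac{k}{k+\alpha}(q^k-g^k)$, and hence
$\langle g^k,q^{k+1}-g^k\rangle_{\cM}\ge0$. Now \eqref{eq:steps},
\eqref{eq:nonexp}, and \eqref{eq:halfspace} give
\[
\|q^{k+1}-2g^{k+1}\|_{\cM}=\|\hw^{k+2}-\hw^{k+1}\|_{\cM}
\le\|w^{k+1}-w^k\|_{\cM}=\|q^{k+1}-2g^k\|_{\cM}\le\|q^{k+1}\|_{\cM}.
\]
By \eqref{eq:halfspace}, this is the claim for $k+1$.
\end{proof}

\begin{remark}
For $k\ge1$, the lemma says that $\hw^k$ is at least as close to $\hw^{k+1}$ as
to $w^k$. Step \eqref{eq:method} obtains $w^{k+1}$ by reflecting $\hw^k$
through the midpoint of these two points and shrinking towards that midpoint.
Hence $w^{k+1}$ is at least as close to $w^k$ as to $\hw^{k+1}$, and
nonexpansiveness closes the induction.
\end{remark}

Next, we introduce the anchor
\[
a^k:=w^k+\frac{k}{\alpha-1}\,q^k .
\]
Then $a^0=w^0$, and the definitions of $a^{k+1}$ and $q^{k+1}$ give the Halpern
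form
\begin{equation}\label{eq:halpern}
w^{k+1}=\frac{\alpha-1}{k+\alpha}\,a^{k+1}
+\frac{k+1}{k+\alpha}\,\hcF_\rho w^k .
\end{equation}
By \eqref{eq:steps} and \eqref{eq:average},
\[
(\alpha-1)(a^{k+1}-a^k)=(k+\alpha)q^{k+1}-kq^k-2(\alpha-1)g^k=(2-\alpha)g^k,
\]
that is,
\begin{equation}\label{eq:anchor}
a^{k+1}=a^k-\gamma g^k,\qquad\gamma:=\frac{\alpha-2}{\alpha-1}\in[0,1).
\end{equation}

\begin{proposition}\label{prop:rates}
Let $p\in S$ and $R:=\|w^0-p\|_{\cM}$.
\begin{enumerate}
\item[(a)] If $\alpha\ge2$, then $\|a^k-p\|_{\cM}$ is nonincreasing, and for
all $k\ge0$,
\[
\|w^k-\bw^k\|_{\cM}\le\frac{2(\alpha-1)R}{\rho(k+\alpha-1)},
\qquad \|\bw^k-p\|_{\cM}\le\|w^k-p\|_{\cM}\le R .
\]
\item[(b)] If $\alpha>2$, then $\|w^k-\bw^k\|_{\cM}$ and
$\|w^{k+1}-w^k\|_{\cM}$ are $o(1/k)$, and $\|a^k-w^k\|_{\cM}\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since
$\|w^k-p-2g^k\|_{\cM}=\|\hcF_\rho w^k-p\|_{\cM}\le\|w^k-p\|_{\cM}$, we have
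$\langle g^k,w^k-p\rangle_{\cM}\ge\|g^k\|_{\cM}^2$ by \eqref{eq:halfspace}.
Adding the inequality of Lemma~\ref{lem:key}, divided by $\alpha-1$, we obtain
\begin{equation}\label{eq:angle}
\langle g^k,a^k-p\rangle_{\cM}\ge t_k\|g^k\|_{\cM}^2,
\qquad t_k:=\frac{k+\alpha-1}{\alpha-1}.
\end{equation}
Since $\gamma<1\le t_k$, it follows from \eqref{eq:anchor} that
\begin{equation}\label{eq:fejer}
\|a^{k+1}-p\|_{\cM}^2
\le\|a^k-p\|_{\cM}^2-\gamma(2t_k-\gamma)\|g^k\|_{\cM}^2
\le\|a^k-p\|_{\cM}^2-\gamma t_k\|g^k\|_{\cM}^2 .
\end{equation}
Thus $\|a^k-p\|_{\cM}$ is nonincreasing and at most $R$. The Cauchy--Schwarz
inequality in \eqref{eq:angle} yields $\|g^k\|_{\cM}\le R/t_k$, which is the
first bound. The right-hand side of \eqref{eq:halpern} is a convex combination,
so $\|w^k-p\|_{\cM}\le R$ by \eqref{eq:nonexp} and induction. Finally,
$\|\bw^k-p\|_{\cM}\le\|w^k-p\|_{\cM}$ by \eqref{eq:nonexp} for $\hcT$.

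(b) Now $\gamma>0$, so summing \eqref{eq:fejer} gives
$\sum_k(k+1)\|g^k\|_{\cM}^2<\infty$. By \eqref{eq:average} and the convexity of
$\|\cdot\|_{\cM}^2$,
\[
(k+\alpha)\|q^{k+1}\|_{\cM}^2\le k\|q^k\|_{\cM}^2+\alpha\|g^k\|_{\cM}^2 .
\]
Multiplying by $k+1$ and setting $b_k:=k(k+1)\|q^k\|_{\cM}^2$, we get
\[
b_{k+1}+\frac{\alpha-2}{k+2}\,b_{k+1}\le b_k+\alpha(k+1)\|g^k\|_{\cM}^2 .
\]
The last term is summable. Hence the nonnegative sequence $\{b_k\}$ converges
and $\sum_k b_{k+1}/(k+2)<\infty$, which forces the limit to be zero. Thus
$k\|q^k\|_{\cM}\to0$, that is, $\|a^k-w^k\|_{\cM}\to0$. For $k\ge1$,
Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality give
$\|g^k\|_{\cM}\le\|q^k\|_{\cM}=o(1/k)$. Together with \eqref{eq:steps}, this
proves both rates.
\end{proof}

The convergence of the iterates now follows by classical arguments.

\begin{theorem}\label{thm:convergence}
Suppose that, for some $L\ge0$,
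\begin{equation}\label{eq:lipschitz}
\|\hcT w-\hcT w'\|\le L\|w-w'\|_{\cM},\qquad\forall w,w'\in\cH .
\end{equation}
\begin{enumerate}
\item[(a)] If $\alpha=2$, then $\{\bw^k\}$ converges strongly to the minimizer
of $\|w^0-\cdot\|_{\cM}$ over $S$.
\item[(b)] If $\alpha>2$, then $\{\bw^k\}$ converges weakly to a point of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rates}(a) and \eqref{eq:lipschitz}, the sequence
$\{\bw^k\}$ is bounded and $\cM(w^k-\bw^k)\to0$. By \eqref{eq:inclusion} and
(F1), all its weak cluster points lie in $S$.

(a) As $\hcT$ fixes $S$ pointwise, \eqref{eq:lipschitz} shows that the
continuous convex function $\|w^0-\cdot\|_{\cM}^2$ has bounded sublevel sets on
the closed convex set $S$. So it has a minimizer $w^*$ on $S$, and
$\langle w^0-w^*,p-w^*\rangle_{\cM}\le0$ for all $p\in S$. Applying this to the
weak cluster points of $\{\bw^k\}$ and using $\cM(w^k-\bw^k)\to0$, we find
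\[
\limsup_{k\to\infty}\delta_k\le0,\qquad
\delta_k:=\langle w^0-w^*,w^k-w^*\rangle_{\cM}.
\]
Here $a^k\equiv w^0$ by \eqref{eq:anchor}, so \eqref{eq:halpern} reads
$(k+2)(w^{k+1}-w^*)-(w^0-w^*)=(k+1)(\hcF_\rho w^k-w^*)$. Squaring and using
\eqref{eq:nonexp} gives
\[
(k+2)^2\|w^{k+1}-w^*\|_{\cM}^2
\le(k+1)^2\|w^k-w^*\|_{\cM}^2+2(k+2)\delta_{k+1}.
\]
Since $\delta_0=\|w^0-w^*\|_{\cM}^2$, summation yields
$\|w^k-w^*\|_{\cM}^2\le2(k+1)^{-2}\sum_{j=0}^k(j+1)\delta_j$. The upper limit
of the right-hand side is at most zero. Hence $\|w^k-w^*\|_{\cM}\to0$, and
$\bw^k\to w^*$ by \eqref{eq:lipschitz}. In particular, the minimizer is unique.

(b) By Proposition~\ref{prop:rates}, $\|a^k-\bw^k\|_{\cM}\to0$ and
$\|a^k-p\|_{\cM}$ is nonincreasing, so $\|\bw^k-p\|_{\cM}^2$ converges for each
$p\in S$. Let $p$ and $p'$ be weak cluster points of $\{\bw^k\}$. Subtracting
the two squared distances shows that $\langle\bw^k,p-p'\rangle_{\cM}$
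converges. Its limit equals both $\langle p,p-p'\rangle_{\cM}$ and
$\langle p',p-p'\rangle_{\cM}$, so $\|p-p'\|_{\cM}=0$. Hence $\cM p=\cM p'$ and
$p=\hcT p=\hcT p'=p'$. A bounded sequence with only one weak cluster point
converges weakly.
\end{proof}

\begin{remark}\label{rem:general}
This remark is not needed for the main theorem. It shows that the abstract
results \cite[Theorem 2.7 and Proposition 2.9]{SYZZ} are also recovered,
without their assumption that $\cM$ has closed range. The rates are contained
in Proposition~\ref{prop:rates}. For convergence, \cite{SYZZ} assumes that
$\mathcal G:=(\cM+\cT)^{-1}$ is continuous, in place of \eqref{eq:lipschitz}.
We used \eqref{eq:lipschitz} only to know that $\hcT$ is continuous from
$\|\cdot\|_{\cM}$ to $\|\cdot\|$, and that it is bounded on
$\|\cdot\|_{\cM}$-bounded sets. The first property is clear from
$\hcT=\mathcal G\cM$.

For the second, a maximal monotone operator is not locally bounded at any
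boundary point of its domain (the Rockafellar--Vesel\'y theorem
\cite[Chapter 21]{BC}). As $\mathcal G$ is maximal monotone and continuous at
$0=\cM0$, it is defined and bounded by some $K$ on a ball $\|v\|\le\eta$ with
$\eta>0$. Taking the supremum over this ball in
$\langle\cM w-v,\hcT w-\mathcal Gv\rangle\ge0$ gives
\[
\eta\|\hcT w\|\le\|w\|_{\cM}\|\hcT w\|_{\cM}+K(\|\cM w\|+\eta).
\]
By \eqref{eq:nonexp}, the right-hand side is bounded when $\|w\|_{\cM}$ is.
Finally, if $\alpha=2$ and $\rho<2$, then \eqref{eq:halpern} gives
$\|w^{k+1}-w^*\|\le|1-\rho|\,\|w^k-w^*\|+o(1)$, so $\{w^k\}$ and $\{\hw^k\}$
also converge strongly to $w^*$.
\end{remark}

\section{Analysis of the accelerated pADMM}\label{sec:pADMM}
We now verify that Algorithm~\ref{alg} is an instance of \eqref{eq:method}, and
then convert Proposition~\ref{prop:rates} into bounds for problem
\eqref{primal}.

\subsection{The pADMM step as a degenerate proximal point step}
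Following \cite{SYZZ}, define on $\mathbb W$ the operators
\begin{equation}\label{eq:TM}
\cT w:=\begin{pmatrix}
\partial f_1(y)+B_1^*x\\ \partial f_2(z)+B_2^*x\\ c-B_1y-B_2z
\end{pmatrix},
\qquad
\cM:=\begin{bmatrix}
\sigma B_1^*B_1+\cT_1&0&B_1^*\\ 0&\cT_2&0\\ B_1&0&\sigma^{-1}\cI
\end{bmatrix}.
\end{equation}
The zeros of $\cT$ are the KKT points of \eqref{primal}; each consists of a
primal solution $(y^*,z^*)$ and a dual solution $x^*$. The operator $\cT$ is
the subdifferential of $f_1(y)+f_2(z)+\langle c,x\rangle$ plus a skew linear
operator, so it is maximal monotone by (F2). The operator $\cM$ is positive
semidefinite, since
\begin{equation}\label{eq:seminorm}
\langle w,\cM w\rangle
=\|y\|_{\cT_1}^2+\|z\|_{\cT_2}^2+\sigma^{-1}\|x+\sigma B_1y\|^2 .
\end{equation}
For $i=1,2$, let $\Sigma_{f_i}$ be a self-adjoint positive semidefinite
operator, possibly zero, such that
$\langle\phi-\phi',u-u'\rangle\ge\|u-u'\|_{\Sigma_{f_i}}^2$ whenever
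$\phi\in\partial f_i(u)$ and $\phi'\in\partial f_i(u')$. We make the same two
assumptions as \cite{SYZZ}; the second goes back to \cite{FPST}.

\begin{assumption}\label{ass:kkt}
Problem \eqref{primal} has a KKT point.
\end{assumption}

\begin{assumption}\label{ass:pd}
For $i=1,2$, the operator $\Sigma_{f_i}+B_i^*B_i+\cT_i$ is positive definite.
\end{assumption}

The next proposition is the part of \cite[Proposition 3.2]{SYZZ} that we need.
We prove it by solving one triangular system.

\begin{proposition}\label{prop:equivalence}
Under Assumption~\ref{ass:pd}, $\cM$ is an admissible preconditioner for $\cT$,
condition \eqref{eq:lipschitz} holds, and Steps 1--3 of Algorithm~\ref{alg}
produce $\bw^k=\hcT w^k$.
\end{proposition}

\begin{proof}
The operators $\cA_i:=\partial f_i+\sigma B_i^*B_i+\cT_i$ are maximal monotone
by (F2), and strongly monotone by Assumption~\ref{ass:pd} and $\sigma>0$. By
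(F3), their inverses are everywhere defined Lipschitz mappings. Given
$w\in\mathbb W$, put $\xi:=x+\sigma B_1y$. The inclusion
$\cM w\in(\cM+\cT)\bw$ reads
\[
\cT_1y+B_1^*\xi\in\cA_1\by+2B_1^*\bx,\qquad
\cT_2z\in(\partial f_2+\cT_2)\bz+B_2^*\bx,\qquad
\xi=\bx+\sigma(c-B_2\bz).
\]
Substituting the third relation into the second, we obtain the equivalent
system
\begin{equation}\label{eq:triangular}
\begin{aligned}
\bz&=\cA_2^{-1}\bigl(\cT_2z-B_2^*(\xi-\sigma c)\bigr),\\
\bx&=\xi+\sigma(B_2\bz-c),\\
\by&=\cA_1^{-1}\bigl(\cT_1y-B_1^*(2\bx-\xi)\bigr).
\end{aligned}
\end{equation}
For $w=w^k$, the first line is the optimality condition of Step 1, and the
second line is Step 2. The third line is the optimality condition of Step 3,
because $2\bx-\xi=\bx+\sigma(B_2\bz-c)$. System \eqref{eq:triangular}
determines $\bw$ uniquely, as a Lipschitz function of $(\cT_1y,\cT_2z,\xi)$.
This triple is linear in $w$, and by \eqref{eq:seminorm} its norm is at most a
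constant times $\|w\|_{\cM}$. This proves \eqref{eq:lipschitz}.
\end{proof}

\subsection{Convergence and complexity of the accelerated pADMM}
For a KKT point $w^*=(y^*,z^*,x^*)$, the KKT residual and the primal objective
gap are
\[
\cR(w):=\begin{pmatrix}
y-\Prox_{f_1}(y-B_1^*x)\\ z-\Prox_{f_2}(z-B_2^*x)\\ c-B_1y-B_2z
\end{pmatrix},
\qquad
h(y,z):=f_1(y)+f_2(z)-f_1(y^*)-f_2(z^*),
\]
where $\Prox_f=(\cI+\partial f)^{-1}$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:kkt} and~\ref{ass:pd}, the sequence $\{\bw^k\}$ of
Algorithm~\ref{alg} converges to a KKT point $w^*=(y^*,z^*,x^*)$. Put
\[
R_0:=\|w^0-w^*\|_{\cM},\quad
\kappa:=\frac{\sigma\|B_1^*\|+1}{\sqrt\sigma}
+\|\sqrt{\cT_1}\|+\|\sqrt{\cT_2}\|,\quad
\varepsilon_k:=\frac{2(\alpha-1)R_0}{\rho(k+\alpha-1)}.
\]
\begin{enumerate}
\item[(a)] If $\alpha\ge2$, then for all $k\ge0$,
\begin{equation}\label{eq:main}
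\|\cR(\bw^k)\|\le\kappa\,\varepsilon_k,\qquad
-\frac{\|x^*\|}{\sqrt\sigma}\,\varepsilon_k\le h(\by^k,\bz^k)
\le\Bigl(R_0+\frac{\|x^*\|}{\sqrt\sigma}\Bigr)\varepsilon_k .
\end{equation}
\item[(b)] If $\alpha>2$, then \eqref{eq:main} also holds with $\varepsilon_k$
replaced by a sequence that is $o(1/k)$. In particular,
$\|\cR(\bw^k)\|=o(1/k)$ and $|h(\by^k,\bz^k)|=o(1/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\mathbb W$ is finite-dimensional, the convergence follows from
Proposition~\ref{prop:equivalence} and Theorem~\ref{thm:convergence}. By
Proposition~\ref{prop:rates}, both (a) and (b) follow once we prove
\eqref{eq:main} with $r_k:=\|w^k-\bw^k\|_{\cM}$ in place of $\varepsilon_k$.

Let $v=(v_y,v_z,v_x):=\cM(w^k-\bw^k)$. By \eqref{eq:seminorm}, we have
$\|\sqrt{\cM}\|=\sup_{\|w\|\le1}\|w\|_{\cM}\le\kappa$. Moreover, the last term
of \eqref{eq:seminorm}, evaluated at $w^k-\bw^k$, equals $\sigma\|v_x\|^2$.
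Therefore
\begin{equation}\label{eq:v}
\|v\|\le\kappa r_k,\qquad\|v_x\|\le r_k/\sqrt\sigma .
\end{equation}
By \eqref{eq:inclusion}, $v\in\cT\bw^k$, that is,
\[
v_y-B_1^*\bx^k\in\partial f_1(\by^k),\qquad
v_z-B_2^*\bx^k\in\partial f_2(\bz^k),\qquad
v_x=c-B_1\by^k-B_2\bz^k .
\]
The first relation means $\by^k=\Prox_{f_1}(\by^k-B_1^*\bx^k+v_y)$. As proximal
mappings are nonexpansive, the first block of $\cR(\bw^k)$ has norm at most
$\|v_y\|$. Likewise, the second block has norm at most $\|v_z\|$, and the third
block is $v_x$. Hence $\|\cR(\bw^k)\|\le\|v\|\le\kappa r_k$.

For the objective gap, note that $v_x=-B_1(\by^k-y^*)-B_2(\bz^k-z^*)$. The
subgradient inequalities at $(y^*,z^*)$ and at $(\by^k,\bz^k)$ thus give
\begin{align*}
\langle x^*,v_x\rangle\le h(\by^k,\bz^k)
&\le\langle v_y,\by^k-y^*\rangle+\langle v_z,\bz^k-z^*\rangle
+\langle v_x,\bx^k\rangle\\
&=\langle w^k-\bw^k,\bw^k-w^*\rangle_{\cM}+\langle x^*,v_x\rangle .
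\end{align*}
The first term in the last line is at most $r_kR_0$ by
Proposition~\ref{prop:rates}(a), and
$|\langle x^*,v_x\rangle|\le\|x^*\|r_k/\sqrt\sigma$ by \eqref{eq:v}. This
completes the proof.
\end{proof}

\begin{remark}
For $\alpha=2$, we have $\varepsilon_k=2R_0/(\rho(k+1))$. So part (a) gives
\cite[Theorem 3.7(a)]{SYZZ}, with $R_0$ in place of $3R_0$ in the upper bound
on $h$, and part (b) gives \cite[Theorem 3.7(b)]{SYZZ}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have derived the convergence of the accelerated pADMM, together with its
$O(1/k)$ and $o(1/k)$ rates, from one inductive inequality that makes the
anchor Fej\'er monotone. The proof covers all the parameters allowed in
\cite{SYZZ}, including $\rho=2$ and semidefinite proximal terms.
Lemma~\ref{lem:key} relies on two features of that algorithm: the coefficient
$\alpha/2$ in \eqref{eq:method} and the absence of momentum at $k=0$. We make
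no claim for the arbitrary pairs of starting points allowed in \cite{BN} or for
the wider parameter range of \cite{BCF}. It would be interesting to know
whether an equally short argument covers those cases.

\end{document}
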